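# On the Price of Robustness and the Limits of Softmax Output in Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that adversarial robustness can cost a one-hidden-layer ReLU classifier an exponential factor in width, even on Boolean data and with unrestricted real weights. The parity of $d$ bits is classified by $d$ hidden units, but tolerating $\ell_\infty$ perturbations of any fixed radius in $(1/4,1/2)$ takes $2^{\Theta(d)}$ units. For another explicit function, the width jumps from $O(d)$ to $2^{\Omega(d^{1/4})}$ already at radius $2^{-\Omega(d^{1/4})}$. Both bounds follow from a general theorem that robustness forces small sign-rank. We also give a classification problem on the uniform cube for which one hidden layer with a softmax output has nearly chance-level cross-entropy up to width of order $2^d/d$, for every activation function. In all three cases, two hidden layers of polynomial size suffice.

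## 1 Introduction

A single hidden layer is enough for pattern classification if its width is unlimited. Asadi and Jiang [1] derived this for ReLU units and a softmax output from Cybenko's theorem [2] by two devices. The difference of two ReLU units is a bounded ramp, and multiplying the logits by a large constant turns a correct ordering into a confident prediction. Neither device limits the weights. This freedom makes it hard to say how wide a classifier must be: ramps can be arbitrarily steep, and correct logits can have unrelated magnitudes at different inputs.

Experiments suggest that robust classifiers need more capacity than accurate ones [3]. For one hidden layer, a basic form of this question appears to have remained open. *If a small network classifies well-separated data, such as the Boolean cube, can it be made robust with only polynomially more units?* One extra layer of ramps always achieves this, by rounding the inputs. A negative answer therefore cannot come from counting parameters.

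In this paper, we answer the question negatively, using the two devices of [1] in our upper bounds. For the lower bound, we replace each group of nearly coincident ReLU units, such as a steep ramp, by a single jump. We then rescale the logit and choose new coefficients of controlled size. Our main results are: i) every function classified robustly by one hidden ReLU layer has sign-rank polynomial in the width, the dimension and the inverse radius, so robustness can cost exponential width; ii) on an explicit problem that is easy for two hidden layers, one hidden layer needs exponential width to improve noticeably on a constant prediction in cross-entropy, or in any other nonnegative convex loss.

## 2 Related Works

*P. Nakkiran* [4] and *B. Li et al.* [5] gave problems for which accurate classification is easy and robust classification is exponentially hard. Their robust tasks are hard at every depth, so they do not answer the question above. *S. Bubeck, Y. Li and D. Nagaraj* [6] conjectured a law of robustness for one hidden layer on random data, which *Y. Shmalo* [7] studies for arbitrary weights. The predicted price there is a factor of order $d$.

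*J. Forster* [8] proved the first exponential sign-rank bound for an explicit function. It applies to depth-two threshold circuits with small integer bottom weights [9]. The closest work to our Theorem 1 is by *A. Mukherjee and A. Basu* [10]. They bound the sign-rank of ReLU classifiers whose bottom weights are bounded integers inducing a common ordering of the inputs. *A. Chattopadhyay and N. Mande* [11] showed that depth-two circuits with unrestricted weights can have exponential sign-rank. We prove that, for one hidden layer, robustness can replace all assumptions on the weights.

For squared error, one and two hidden layers were separated under a heavy-tailed distribution in [12], and under exponential weight bounds in [13, 14]. *I. Safran* [15] removed the weight bound on a support of exponential radius. Gaussian and product distributions are treated in [16, 17]. We claim no novelty for squared-error separation itself. Such bounds do not imply bounds for cross-entropy, which does not penalize large correct logits. The classification bounds of [18] compare shallow networks with networks of growing depth.

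Our proofs borrow several tools. Bounding weights by linear programming goes back to [19, 20], and differential operators that annihilate ridge functions are classical [21]. Bases of maximal volume are the barycentric spanners of [22]. Letting the input select the relevant coordinates follows [23].

## 3 Notations

We write $I_d=[0,1]^d$. A ReLU network with one hidden layer of width $n$ computes
$$g(\mathbf x)=b_0+\sum_{j=1}^n\alpha_j\,\mathrm{ReLU}(\mathbf w_j^\top\mathbf x+b_j),\tag{1}$$
with arbitrary real parameters. For two classes, $g$ is the difference of the two logits. The softmax layer then prefers the class $\operatorname{sign}g$, and its cross-entropy on a label $y=\pm1$ is $\ln(1+e^{-yg})$.

We use the ramp of [1] and a zigzag function:
$$\sigma_1(t)=\mathrm{ReLU}(t+\tfrac12)-\mathrm{ReLU}(t-\tfrac12),$$
$$\zeta(t)=1-2\,\mathrm{ReLU}(t)+4\sum_{i=1}^{d-1}(-1)^{i-1}\mathrm{ReLU}(t-i).$$
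The zigzag uses $d$ units, maps $[0,d]$ to $[-1,1]$, and equals $(-1)^i$ at $i=0,\dots,d$.

A network $g$ *classifies* $f:\{0,1\}^d\to\{\pm1\}$ *at radius* $\delta$ if $f(\mathbf z)g(\mathbf x)>0$ whenever $\mathbf z\in\{0,1\}^d$ and $\|\mathbf x-\mathbf z\|_\infty\le\delta$. Let $n_\delta(f)$ be the least width of such a network of the form (1).

We view a function $F:\{0,1\}^k\times\{0,1\}^k\to\{\pm1\}$ as a matrix. Its *sign-rank* is the least rank of a real matrix $M$ with $F(\mathbf a,\mathbf b)M(\mathbf a,\mathbf b)>0$ everywhere. We use two published results.

* **Forster [8].** The matrix $(-1)^{\mathbf a^\top\mathbf b}$ has sign-rank at least $2^{k/2}$.
* **Chattopadhyay and Mande [11].** For infinitely many $d=2k$, there is an explicit function $\mathrm{CM}_d$ of sign-rank $2^{\Omega(d^{1/4})}$ that is computed by a depth-two threshold circuit with $O(d)$ gates.

## 4 Main Results

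We first bound the sign-rank of a robust classifier. For the application to parity, we allow the data to be any affine image of a Boolean cube.

**Theorem 1 (Robustness Forces Small Sign-Rank).** *Let $1\le k\le d$ and $0<\delta\le1$. Let $\Phi$ be an affine map sending $Z=\{0,1\}^k\times\{0,1\}^k$ into $[-1,1]^d$, and let $F:Z\to\{\pm1\}$. Suppose that a network (1) of width $n\ge1$ satisfies $F(\mathbf z)g(\mathbf x)>0$ whenever $\mathbf z\in Z$ and $\|\mathbf x-\Phi(\mathbf z)\|_\infty\le\delta$. Then, for an absolute constant $C$,*
$$\text{sign-rank}(F)\le \frac{C\,n^5d^2\big(d+\log_2(n/\delta)\big)}{\delta}.$$

**Proof:**

We average the network along a short segment near each data point. Each averaged unit is close to a matrix of small rank. Large coefficients could amplify the error without limit, so we must first bring them under control.

*Step 1: choosing the segments.* If $E$ is a nonconstant affine function and $\mathbf y$ is uniform on $[-\delta/2,\delta/2]^d$, then
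$$\Pr\big[\,|E(\mathbf y)|<s\|\nabla E\|_\infty\big]\le 2s/\delta.\tag{2}$$
This follows by fixing all coordinates except one with the largest coefficient in absolute value.

A unit with $\mathbf w_j=0$, or whose hyperplane misses $[-2,2]^d$, is affine on this box. We collect these units into one affine term, and replace them by units with $\alpha_j=0$ and hyperplane $x_1=0$. By (2) and a union bound, some $\mathbf v\in[-\delta/2,\delta/2]^d$ satisfies $|\mathbf w_j^\top\mathbf v|\ge\delta\|\mathbf w_j\|_\infty/(4n)$ for all $j$. Define
$$\tau_j(\mathbf x)=-\frac{\mathbf w_j^\top\mathbf x+b_j}{\mathbf w_j^\top\mathbf v}\quad(1\le j\le n),\qquad \tau_0=-1,\qquad\tau_{n+1}=1.$$
These $N=n+2$ affine functions are bounded in absolute value by $R=16nd/\delta$ on the box.

Next, apply (2) with $s=\delta/(N^24^k)$ to all nonconstant differences $E=\tau_i-\tau_j$ at all data points. We obtain one shift $\boldsymbol\xi\in[-\delta/2,\delta/2]^d$ such that $|E(\Phi(\mathbf z)+\boldsymbol\xi)|\ge s\|\nabla E\|_\infty$ for all these $E$ and all $\mathbf z\in Z$. From now on, $\tau_j(\mathbf z)$ stands for $\tau_j(\Phi(\mathbf z)+\boldsymbol\xi)$.

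Each $E$ varies by at most $2d\|\nabla E\|_\infty$ over these points. With $\Gamma=\lceil1+2d/s\rceil$, it follows that
$$\max_{\mathbf z\in Z}|\tau_i(\mathbf z)-\tau_j(\mathbf z)|\le\Gamma\min_{\mathbf z\in Z}|\tau_i(\mathbf z)-\tau_j(\mathbf z)|\qquad\text{for all }i,j.\tag{3}$$
This also holds when the difference is constant.

Since $\mathrm{ReLU}(-u)=\mathrm{ReLU}(u)-u$, there are constants $c_j$ and an affine function $A$ such that
$$g(\Phi(\mathbf z)+\boldsymbol\xi+t\mathbf v)=A(\mathbf z,t)+\sum_{j=1}^nc_j\,\mathrm{ReLU}(t-\tau_j(\mathbf z))\qquad(|t|\le1).\tag{4}$$
By robustness, this value has the sign $F(\mathbf z)$.

*Step 2: replacing ramps by jumps.* Put $D=(n+1)(2k+2)$. Choose an integer $K$ with
$$K>(D+1)N^2\log_2\big(6(K+1)\Gamma D\big).\tag{5}$$
Since $\log_2\Gamma=O(d+\log_2(n/\delta))$, we can take $K=O\big(n^3d(d+\log_2(n/\delta))\big)$. Set $\Lambda=6(K+1)$ and $Q=\Lambda\Gamma$.

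Call the left side of (3) the distance between $i$ and $j$. There are fewer than $N^2$ distinct distances. Hence, for some $\eta\in\{Q^{-1},\dots,Q^{-N^2}\}$, no distance lies in $(\eta,Q\eta]$. As $Q\ge2$, having distance at most $\eta$ is an equivalence relation.

Choose a representative of each class, including the inequivalent indices $0$ and $n+1$. Let $\bar\tau_j$ be the function of the representative of $j$. Then $|\bar\tau_j-\tau_j|\le\eta$ on $Z$. By (3), distinct representatives differ by more than $\Lambda\eta$ at every point of $Z$.

For $\boldsymbol\omega=(\boldsymbol\omega_0,\dots,\boldsymbol\omega_n)\in\mathbb R^D$, define
$$G_{\boldsymbol\omega}(\mathbf z,t)=\sum_{j=0}^n\mathbf 1[t>\bar\tau_j(\mathbf z)]\;\boldsymbol\omega_j^\top(\mathbf z,t,1).$$
Let $\boldsymbol\omega^*$ list the coefficients of the affine functions $A(\mathbf z,t)$ and $c_j(t-\tau_j(\mathbf z))$. Then $G_{\boldsymbol\omega^*}$ equals (4) at every $t\in(-1,1)$ that is farther than $\eta$ from all the $\bar\tau_j(\mathbf z)$.

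*Step 3: choosing test points.* Let $\psi$ be the probability density proportional to $(1-t^2)^K$ on $[-1,1]$ and zero elsewhere. On any interval $J\subseteq[-1,1]$, the concave function $1-t^2$ dominates the tent with the same peak and base $J$. Integrating the $K$-th power gives
$$\int_J\psi\ge\frac{|J|\sup_J\psi}{K+1}.\tag{6}$$

Fix $\mathbf z$. The values $\bar\tau_j(\mathbf z)$ cut $(-1,1)$ into open intervals $J$ of length greater than $\Lambda\eta$. On each of them, $G_{\boldsymbol\omega}(\mathbf z,\cdot)$ is affine.

Let $t_J$ be the mean of $\psi$ conditioned on $J$. By (6), the conditional density is at most $(K+1)/|J|$. So $t_J$ is at distance at least $|J|/(2K+2)>3\eta$ from both ends of $J$.

Round $t_J$ down and up to multiples of $\eta$, and call the results *test points* for $\mathbf z$. They lie in $J$, farther than $2\eta$ from its ends. By Step 2, $F(\mathbf z)G_{\boldsymbol\omega^*}(\mathbf z,u)>0$ at every test point $u$.

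*Step 4: rescaling the logit.* There are finitely many test points, so a large multiple of $\boldsymbol\omega^*$ solves the linear system
$$F(\mathbf z)\,G_{\boldsymbol\omega}(\mathbf z,u)\ge1\qquad\text{for all }\mathbf z\in Z\text{ and all test points }u\text{ for }\mathbf z.\tag{7}$$
After multiplication by the integer $H=1/\eta$, all coefficients and right-hand sides are integers of absolute value at most $H$.

A feasible system has a solution that is obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. By Cramer's rule, this solution satisfies $\|\boldsymbol\omega\|_\infty\le(DH)^D$. We fix it. From (5) and $H\le Q^{N^2}$, we get
$$\|\boldsymbol\omega\|_1\le(DH)^{D+1}<2^K.\tag{8}$$

Now define
$$M(\mathbf z)=\int\psi(t)\,G_{\boldsymbol\omega}(\mathbf z,t)\,dt=\sum_J\Big(\int_J\psi\Big)G_{\boldsymbol\omega}(\mathbf z,t_J).$$
Each $t_J$ is a convex combination of test points in $J$. Therefore (7) gives $F(\mathbf z)M(\mathbf z)\ge1$ for all $\mathbf z$.

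*Step 5: approximating by small rank.* For $l=0,1$, let $\Psi_l(\tau)=\int_\tau^\infty t^l\psi(t)\,dt$. If $\gamma_j$ is the coefficient of $t$ in $\boldsymbol\omega_j$, then
$$M(\mathbf z)=\sum_{j=0}^n\Big[\Psi_0(\bar\tau_j(\mathbf z))\,\boldsymbol\omega_j^\top(\mathbf z,0,1)+\gamma_j\Psi_1(\bar\tau_j(\mathbf z))\Big].\tag{9}$$

The function $t^l\psi(t)$ belongs to $C^{K-1}(\mathbb R)$. On $[-1,1]$ it is a polynomial of degree at most $3K$. The absolute values of its coefficients sum to at most $K2^K$, because $\psi(0)\le K$ by (6). Hence $|\Psi_l^{(K)}|\le(6K)^K$ on $\mathbb R$. Over a step of length at most $1/40$, the Taylor polynomial of $\Psi_l$ of degree $K-1$ thus has error at most
$$\frac{(6K/40)^K}{K!}\le(6e/40)^K\le2^{-K}.$$

For a fixed $j$, write $\bar\tau_j(\mathbf a,\mathbf b)=\mu(\mathbf a)+\nu(\mathbf b)$, where $\nu(\mathbf b)=\bar\tau_j(\mathbf 0,\mathbf b)\in[-R,R]$. Split the columns into at most $81R$ groups, so that in each group $\nu(\mathbf b)$ is within $1/40$ of a common value $\nu_0$. On such a group, replace $\Psi_l(\bar\tau_j)$ by
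$$\sum_{i<K}\Psi_l^{(i)}(\mu(\mathbf a)+\nu_0)\,\frac{(\nu(\mathbf b)-\nu_0)^i}{i!}.$$
The resulting matrix has rank at most $81RK$ and entrywise error at most $2^{-K}$.

Substitute these matrices into (9). An affine function of $(\mathbf a,\mathbf b)$ has rank at most $2$, and rank is submultiplicative under entrywise products. We obtain a matrix $\widetilde M$ of rank at most $243(n+1)RK$. By (8), every entry satisfies
$$|\widetilde M-M|\le2^{-K}\|\boldsymbol\omega\|_1<1.$$
Thus $\widetilde M$ has the signs of $F$. Inserting the values of $R$ and $K$ gives the stated bound. ∎

Theorem 1 gives the price of robustness for two explicit functions.

**Corollary 1 (Exponential Price of Robustness).** *Let $\mathrm{PAR}_d(\mathbf z)=(-1)^{z_1+\dots+z_d}$.*

1. *We have $n_0(\mathrm{PAR}_d)\le d$, while $n_\delta(\mathrm{PAR}_d)=2^{\Theta(d)}$ for every fixed $\delta\in(1/4,1/2)$.*
2. *We have $n_0(\mathrm{CM}_d)=O(d)$. For an absolute constant $c>0$ and large $d$, $n_\delta(\mathrm{CM}_d)\ge2^{cd^{1/4}}$ whenever $2^{-cd^{1/4}}\le\delta<1/2$.*
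3. *Two hidden ReLU layers with $O(d)$ units classify either function at any radius $\delta<1/2$.*

**Proof:**

The network $\zeta(x_1+\dots+x_d)$ classifies parity at radius $0$. For the lower bound, take $k=d$ and
$$\Phi(\mathbf a,\mathbf b)_i=\frac{a_i+b_i}2-\frac14\in\Big\{-\frac14,\frac14,\frac34\Big\}.$$
This coordinate is at distance exactly $1/4$ from the bit $a_ib_i$. A network that classifies parity at radius $\delta$ therefore satisfies the hypothesis of Theorem 1 with $F=(-1)^{\mathbf a^\top\mathbf b}$ and radius $\delta-1/4$. Forster's bound gives $n\ge2^{d/10-O(\log d)}$.

For the matching upper bound, we use
$$\prod_{i=1}^d\cos(\pi x_i)=2^{-d}\sum_{\mathbf s\in\{\pm1\}^d}\cos(\pi\mathbf s^\top\mathbf x).$$
Within radius $\delta$ of a vertex, the left side has the correct sign and magnitude at least $\cos^d(\pi\delta)$. Piecewise linear interpolation approximates $\cos(\pi t)$ on $[-2d,2d]$ with a smaller error, using $O(d/\cos^d(\pi\delta))$ units. The total width is $2^{O(d)}$.

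On Boolean inputs, every threshold gate equals $\sigma_1$ of a suitably scaled affine function. The threshold of the top gate can be moved slightly to avoid ties. Hence $n_0(\mathrm{CM}_d)=O(d)$. The lower bound in part 2 is Theorem 1 with $\Phi$ the identity, combined with the sign-rank bound of [11].

For part 3, the first layer computes $\sigma_1\big((x_i-\frac12)/(1-2\delta)\big)$ for each $i$. This recovers the vertex exactly with $2d$ units. The second layer is the network for radius $0$. ∎

We now turn to the average loss of a softmax output on the whole cube. Here we allow much more general logits,
$$g(\mathbf x)=\sum_{j=1}^n\phi_j(W_j\mathbf x),\tag{10}$$
where $W_j\in\mathbb R^{r\times d}$ and each $\phi_j:\mathbb R^r\to\mathbb R^m$ is a locally bounded Borel function. The case $r=1$ covers one hidden layer with arbitrary weights and any locally bounded Borel activation. The next lemma gives functions that are orthogonal to such units and whose signs can be read off exactly.

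**Lemma 1.** *Let $U(\mathbf x)=\sum_iU_i(x_i)$, where each $U_i$ is continuous and piecewise linear, has nonzero slopes, and tends to $+\infty$ at $\pm\infty$. Let $P$ be a homogeneous multilinear polynomial of degree $q\ge1$ that vanishes on the row space of $W\in\mathbb R^{r\times d}$. Then, for every $h\in\mathbb R$ and every locally bounded Borel function $\phi$,*
$$\int_{\{U<h\}}P(\nabla U(\mathbf x))\,\phi(W\mathbf x)\,d\mathbf x=0.$$

**Proof:**

Let $\chi(u)=\min(u-h,0)^q/q!$, so that $\chi(U)$ has compact support. For every set $T$ of at most $q$ coordinates, we have, in the sense of distributions,
$$\Big(\prod_{i\in T}\partial_i\Big)\chi(U)=\chi^{(|T|)}(U)\prod_{i\in T}U_i'(x_i).$$
This follows by induction on $|T|$. If $|T|<q$ and $i\notin T$, the right side is locally Lipschitz in $x_i$, since the product does not involve $x_i$. The chain rule then gives the next derivative.

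Consequently $P(\partial)\chi(U)=P(\nabla U)\mathbf 1[U<h]$. For smooth $\phi$, the hypothesis on $P$ gives $P(\partial)[\phi(W\mathbf x)]=0$, and integration by parts proves the claim. Thus the image under $W$ of the compactly supported signed measure $P(\nabla U)\mathbf 1[U<h]\,d\mathbf x$ is zero. This gives the claim for all $\phi$. ∎

**Definition 1 (Uneven Checkerboard).** For an integer $L\ge1$ and $\mathbf x\in I_d$, let
$$f_L(\mathbf x)=\prod_{i:\,x_i<1/2}(-1)^{\lfloor2Lx_i\rfloor}.$$

A loss $\ell(y,\mathbf u)\in[0,\infty)$ is called *convex* if it is convex in the logit vector $\mathbf u\in\mathbb R^m$. Let $\ell^*$ be the infimum, over constant $\mathbf u$, of its average over equally likely labels $y$. For softmax cross-entropy with $m$ classes, $\ell^*=\ln m$.

**Theorem 2 (Limitation of Softmax Output).** *Let $0<\epsilon<1$ and $L=\lceil686\,d^5/\epsilon^3\rceil$.*

1. *If $n\binom{d+r}{r}\le\epsilon^22^d/147$, then every $g$ of the form (10) and every convex loss satisfy*
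$$\int_{I_d}\ell\big(f_L(\mathbf x),g(\mathbf x)\big)\,d\mathbf x\ge(1-\epsilon)\,\ell^*.$$
*In particular, one hidden layer of width at most $\epsilon^22^d/(147(d+1))$ has cross-entropy at least $(1-\epsilon)\ln2$.*
2. *For every $\epsilon'>0$, two hidden ReLU layers of widths $2dL$ and $d$ attain cross-entropy below $\epsilon'$, with weights polynomial in $d$, $L$ and $1/\epsilon'$.*

**Proof:**

Write $f=f_L$. We will construct a weight $p:I_d\to[0,1]$ such that
$$\int p\ge1-\epsilon\qquad\text{and}\qquad\int p(\mathbf x)f(\mathbf x)\,\phi(W_j\mathbf x)\,d\mathbf x=0\quad\text{for all }j\text{ and }\phi.\tag{11}$$
Under the measure $p\,d\mathbf x$, the two classes then have equal mass, and $g$ has the same conditional mean $\bar{\mathbf u}$ on both. Part 1 follows from Jensen's inequality:
$$\int\ell(f,g)\ge\int p\,\ell(f,g)\ge\Big(\int p\Big)\frac{\ell(1,\bar{\mathbf u})+\ell(-1,\bar{\mathbf u})}2\ge(1-\epsilon)\ell^*.$$

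Set $\theta=\epsilon/7$, $\lambda=\theta/d^2$, $\rho=\theta/(4d)$ and $\Delta=1/(2L)$. The choice of $L$ ensures $d\Delta/\lambda\le\theta\rho/d$.

*Step 1: choosing the polynomials.* For $S\subseteq\{1,\dots,d\}$, write $\mathbf y^S=\prod_{i\in S}y_i$. Restrict each such monomial of degree $q$ to the $n$ row spaces. The resulting $n$-tuples span a space of dimension at most $n\binom{q+r-1}{r-1}$.

Among these tuples, choose a basis of their span with maximal volume, and let $\mathcal B_q$ be the corresponding family of sets. By Cramer's rule, every tuple has coordinates in $[-1,1]$ in this basis. So for every $S$ there is a polynomial
$$P_S(\mathbf y)=\mathbf y^S-\sum_{T\in\mathcal B_{|S|}}c_{S,T}\,\mathbf y^T,\qquad|c_{S,T}|\le1,$$
that vanishes on all the row spaces. Moreover, $\sum_{q=0}^d|\mathcal B_q|\le n\binom{d+r}r\le\theta^22^d/3$.

Define $E(S)=\sum_{T\in\mathcal B_{|S|}}\lambda^{|T\setminus S|}$. Sets of equal size satisfy $|T\setminus S|=|T\triangle S|/2$. Hence each $T$ contributes at most $(1+\sqrt\lambda)^d<3$ to $\sum_SE(S)$. By Markov's inequality, $E(S)\le\theta$ for all but a $\theta$ fraction of the sets $S$. Every such $S$ is nonempty, since $E(\emptyset)=1$.

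*Step 2: constructing local weights.* For a center $\mathbf c\in I_d$, let $S=\{i:c_i<1/2\}$. Call $\mathbf c$ *good* if $E(S)\le\theta$ and every $c_i$ is farther than $\rho$ from $0$, $1/2$ and $1$. The good centers have measure at least $1-\theta-4\rho d=1-2\theta$.

For a good center, define
$$U(\mathbf x)=\sum_{i\in S}\operatorname{dist}(x_i,2\Delta\mathbb Z)+\lambda\|\mathbf x-\mathbf c\|_1,\qquad\Omega_{\mathbf c}=\{U<\lambda\rho\}.$$
The first sum lies in $[0,d\Delta]$. So $\Omega_{\mathbf c}$ lies between the open $\ell_1$ balls about $\mathbf c$ of radii $\rho(1-\theta/d)$ and $\rho$. If $V$ is the volume of the larger ball, then $\Omega_{\mathbf c}$ has volume at least $(1-\theta)V$. Also $\Omega_{\mathbf c}\subset I_d$, and on this set $x_i<1/2$ holds exactly for $i\in S$.

Almost everywhere, $\partial_iU=(-1)^{\lfloor2Lx_i\rfloor}\pm\lambda$ for $i\in S$, and $\partial_iU=\pm\lambda$ otherwise. Put $B=(1+\lambda)^d$. Almost everywhere on $\Omega_{\mathbf c}$, we obtain
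$$(1-2\theta)B\le(1-\lambda)^d\le f\cdot(\nabla U)^S\le B,\qquad|(\nabla U)^T|\le B\lambda^{|T\setminus S|}.$$
Thus $f\,P_S(\nabla U)$ lies between $(1-3\theta)B$ and $(1+\theta)B$ there. Define
$$p_{\mathbf c}=\frac{f\,P_S(\nabla U)}{(1+\theta)B}\,\mathbf 1_{\Omega_{\mathbf c}}.$$
This function lies in $[1-4\theta,1]$ almost everywhere on $\Omega_{\mathbf c}$. By Lemma 1 and $f^2=1$, it satisfies the second condition in (11).

*Step 3: averaging the local weights.* Let
$$p(\mathbf x)=\frac1V\int_{\text{good }\mathbf c}p_{\mathbf c}(\mathbf x)\,d\mathbf c.$$
Only centers within $\ell_1$ distance $\rho$ of $\mathbf x$ contribute, so $0\le p\le1$ almost everywhere. By Fubini's theorem, $p$ satisfies the second condition in (11), and
$$\int p\ge(1-2\theta)(1-\theta)(1-4\theta)\ge1-7\theta=1-\epsilon.$$
This proves part 1.

*Step 4: constructing the deeper network.* We have $f(\mathbf x)=(-1)^{\sum_ih(x_i)}$ for a $\{0,1\}$-valued step function $h$ with at most $L$ jumps. Replace each jump by a scaled copy of $\sigma_1$ of width $\kappa<\Delta$, and call the result $\tilde h$.

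The function $u(\mathbf x)=\zeta\big(\sum_i\tilde h(x_i)\big)$ is a network of the stated widths. It takes values in $[-1,1]$ and equals $f$ outside a set of measure at most $dL\kappa$. As in [1], we scale the logits, taking them to be $\pm\beta u/2$. The cross-entropy is at most $e^{-\beta}+dL\kappa(\beta+1)$. For $\epsilon'<1$, the choices $\beta=\ln(3/\epsilon')$ and $\kappa=\epsilon'/(3dL(\beta+1))$ prove part 2. ∎

For $r\le d/4$, we have $\binom{d+r}r\le2^{0.91d}$. Theorem 2 therefore also applies to sums of exponentially many networks of any depth, provided that each has a first layer of width at most $d/4$. Finally, we extend the theorem to multiple classes.

**Corollary 2.** *Let $m=2^s$, and label $(\mathbf x^1,\dots,\mathbf x^s)\in I_{sd}$ by $(f_L(\mathbf x^1),\dots,f_L(\mathbf x^s))$. Under the conditions on $L$, $n$ and $r$ in Theorem 2, every network (10) on $I_{sd}$ has cross-entropy at least $(1-\epsilon)^s\ln m$. Two hidden ReLU layers with $s(2dL+d)$ units make the cross-entropy arbitrarily small.*

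**Proof:**

For each block $i$, construct $p_i$ as in (11), using the columns of the matrices $W_j$ that belong to this block. Let $p=\prod_ip_i(\mathbf x^i)$, so that $\int p\ge(1-\epsilon)^s$.

The indicator of a class $\mathbf y\in\{\pm1\}^s$ is $2^{-s}\prod_i(1+y_if_L(\mathbf x^i))$. Expand this product and integrate it against $p\,\phi(W_j\mathbf x)$. Every term containing some $f_L(\mathbf x^i)$ vanishes, by (11) in block $i$ with the other blocks fixed. All classes thus have the same mass and the same mean logits, and Jensen's inequality gives the lower bound.

For the upper bound, give class $\mathbf y$ the logit $\frac\beta2\sum_iy_iu(\mathbf x^i)$. The softmax factorizes, so the cross-entropy is $s$ times the one in Step 4. ∎

## 5 Conclusions

We have shown in Theorem 1 that a robust classifier with one hidden ReLU layer has small sign-rank, however large its weights are. As a result, robustness on Boolean data can raise the necessary width from linear to exponential, while a second hidden layer provides it with $2d$ extra units. We have also shown in Theorem 2 that a softmax output and a free choice of activation do not let one hidden layer of subexponential width match two hidden layers in cross-entropy.

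Two questions are not settled here. Our bound for parity needs a radius above $1/4$, and at smaller radii we obtain the gap only for $\mathrm{CM}_d$, with exponent $d^{1/4}$. Also, Theorem 2 concerns convex losses. It does not exclude a shallow network that misclassifies few inputs but is extremely confident on its mistakes.
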